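# Adding Agents Can Restore Flatness Under Polynomial All-to-All Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-triangular couplings preserve the differential flatness of a network of regular pure-feedback subsystems, whatever its size. We ask how flatness depends on the number of subsystems when the coupling is not lower-triangular. We consider polynomial strict-feedback subsystems coupled all-to-all by one polynomial pairwise law. The law is triangular in the receiver's own state, depends arbitrarily on the sender's state, and carries a sign attached to the sender. Under a linear nondegeneracy condition, we prove that every swarm with sufficiently many subsystems of each sign is flat on a nonempty open set of motions. Under either of two oddness conditions, or over the complex numbers, the same holds for large swarms of identical subsystems. All but boundedly many subsystems keep their own flat outputs. For triple integrators coupled through a $d$-th power, $d\ge2$, we find the exact threshold: the real swarm of size $N$ is flat on some open set if and only if $d$ is odd and $N\ge d$.

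## 1 Introduction

Differential flatness [1, 2] turns nonlinear motion planning into the choice of a free curve, but interactions between flat subsystems can remove it. Yang, Welde and Matni [3] showed that regular pure-feedback subsystems remain jointly flat, with their original flat outputs, under *lower-triangular* coupling. In that class, the $k$-th substate of a subsystem is never driven by substates of order above $k+1$. Outside it, a network of two subsystems may already have no flat output at all. One would expect a larger swarm with the same interaction law to be no better.

We ask whether this is so: **can a coupling that destroys flatness in a small swarm leave a large swarm flat?** It can, and a simple instance is

$$
\dot x^i_1=x^i_2+\sum_{j=1}^N (x^j_3)^d,\qquad \dot x^i_2=x^i_3,\qquad \dot x^i_3=u^i,\qquad i=1,\dots,N. \tag{1}
$$

For $d=3$, two subsystems are nowhere flat, while three or more are flat on an open set. We show that this behavior is shared by a broad class of polynomial all-to-all couplings. The reason is that a large enough group of subsystems can move so that its nonlinear contributions to the common field cancel. The field then becomes part of a flat output.

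### 1.1 Related Work

**Flatness of Networks.** The results of [3], and their single-system predecessor [4], rely on a triangular structure. Menara et al. [5] give conditions for feedback linearization of networks. Nicolau and Mounier [6] obtain flat neural networks of any size by using connection strengths as inputs. Zelazo and Faulwasser [7] relate the flatness of single-input consensus networks to the interaction graph. We keep the interaction law and the actuation of each subsystem fixed and vary only $N$. To our knowledge, flatness has not previously been derived from the size of a swarm.

**Underdetermined Differential Equations.** Hilbert [8] proved that $\dot z=\ddot y^2$ cannot be parametrized by a free function and its derivatives. Sluis [9] and Rouchon [10] found the ruled-manifold condition, which is the tool behind our negative results. Positive results without a triangular form are known when there are almost as many inputs as states [11, 12]. In our swarms, the difference between these numbers grows linearly in $N$. Gromov [13, §2.3.8] showed that generic underdetermined *linear* operators have differential right inverses. Our nondegeneracy condition provides such an inverse for the linearization, and our main task is to pass from it to an exact, invertible, nonlinear parametrization.

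**Polynomials in Many Variables.** Our elimination of one term at a time, at the cost of more variables, is inspired by Brauer [14], Birch [15] and Morin [16]. The role of odd degree over the reals is familiar from [15]. Isolating a linear term by a signed sum of values of a polynomial is a device from Waring's problem [17]. Those works concern algebraic equations. For differential equations, the substitutions must also be invertible without integration.

### 1.2 Contributions

We make three contributions, all for polynomial all-to-all couplings that are triangular in the receiver's own state.

- **Flatness of Large Swarms.** Under a nondegeneracy condition, large swarms are flat on a nonempty open set in four cases: both signs are well represented, one of two oddness conditions holds, or complex outputs are allowed (Theorem 3).
- **Structure Independent of Size.** In these cases, the flatness diffeomorphism involves the rest of the swarm only through two aggregate signals and one group of bounded size (Corollary 4). With both signs, or over $\mathbb C$, a large swarm reduces on an open set to a moment equation of fixed size, even without nondegeneracy (Theorem 5).
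- **Thresholds and Obstructions.** For a class of identical scalar subsystems, the parity of the degree decides whether large swarms are flat (Corollary 7). For (1), we determine exactly which sizes are flat on some open set (Theorem 8).

### 1.3 Notation

Let $\mathbb K$ be $\mathbb R$, or $\mathbb C$ where stated. We identify the infinite jet of a signal with its Taylor series in $\mathbb S=\mathbb K[[t]]$, and give $\mathbb S$ the product topology on coefficients. We write $\partial$ for the total time derivative and $e_a$ for a standard basis vector. The *weight* of a monomial in a signal and its derivatives is its total number of differentiations. For example, $y\ddot y^2$ has degree three and weight four.

A *differential map* is an analytic function of finitely many derivatives of its arguments. It acts on series by substitution. If its value at $t=0$ vanishes for all arguments in an open set, then the whole series vanishes on that set. An *equivalence* is a bijection given in both directions by differential maps.

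## 2 Problem Formulation

Subsystem $i$ has state $x^i=(x^i_1,\dots,x^i_r)$, where $x^i_k\in\mathbb R^m$ and $r\ge2$. It has an input $u^i=:x^i_{r+1}$ and a fixed sign $\varepsilon_i\in\{\pm1\}$. The *swarm* evolves according to

$$
\dot x^i_k=x^i_{k+1}+f_k(x^i_{\le k})+\sum_{j=1}^N\varepsilon_j\,g_k(x^i_{\le k},x^j),\qquad k=1,\dots,r. \tag{2}
$$

Equal signs give identical subsystems. Opposite signs model two populations, such as excitatory and inhibitory units. Each $g_k$ may depend on the entire state of the sender.

**Assumption 1 (Polynomial Dynamics).** The maps $f_k$ and $g_k$ are real polynomials that do not depend on $N$.

**Remark 1.** A regular pure-feedback subsystem is locally a chain of integrators after a triangular change of coordinates and a feedback. This change preserves the form of the coupling in (2). Hence (2) covers copies of such a subsystem whenever the coupling is polynomial in the new coordinates. The sum includes $j=i$, a term that is absent for laws vanishing at $x^j=x^i$.

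A *motion* is a power series solution of (2), or equivalently a point $(x,u,\dot u,\dots)$ of the infinite jet space. We use the standard local notion of flatness [2].

**Definition 1 (Flatness).** The swarm is *flat on* an open set of motions if that set is equivalent to an open subset of $\mathbb S^{Nm}$. It is *somewhere flat* if this holds on a nonempty open set. A real swarm is *nowhere flat* if it holds on no such set, even with smooth maps in place of analytic ones.

By Assumption 1, we can factor $g_k(x_{\le k},x')=\alpha_k(x_{\le k})h(x')$, with polynomial matrices $\alpha_k$ and a polynomial map $h:\mathbb R^{rm}\to\mathbb R^p$. Fix such a factorization and define the *field* $\mu=\sum_j\varepsilon_jh(x^j)$. Treating $\mu$ as a given signal, we apply the forward substitution of [3, 4]:

$$
X_1=y,\qquad X_{k+1}=\partial X_k-f_k(X_{\le k})-\alpha_k(X_{\le k})\mu. \tag{3}
$$

Each $X_k(y;\mu)$ equals $y^{(k-1)}$ plus a polynomial in lower derivatives of $y$ and $\mu$. Set $H(y;\mu)=h(X_1,\dots,X_r)$, which has order at most $n:=r-1$ in $y$. The maps $y^i=x^i_1$ and $x^i_k=X_k(y^i;\mu)$ give an equivalence between the motions of (2) and the solutions of

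$$
\mu=\sum_{j=1}^N\varepsilon_jH(y^j;\mu). \tag{4}
$$

In general, (4) is a differential equation for $\mu$, so the outputs $y^j$ do not determine the motion. Our plan is to prescribe $\mu$ instead. Section 3 shows when a sum such as the one in (4) can be used as a coordinate. Sections 4 and 5 apply this to the swarm, and Section 6 treats the converse direction.

## 3 Sums over Subsystems as Flat Outputs

In this section, $H(y;\mu)$ is any vector of $p$ differential polynomials, of order at most $n$ and degree at most $d$ in $y$. The parameter signal $\mu$ may have any dimension or be absent. We write

$$
dH_y=\sum_{l=0}^n \big(D_{y^{(l)}}H\big)\,\partial^l
$$

for the linearization in $y$. Fix a nonempty set of *allowed signs* in $\{\pm1\}$ and an integer $\rho\ge0$.

**Definition 2 (Increments).** Let $w$ be a scalar differential indeterminate. For a given series $\mu$, let $\mathcal E_\mu$ be the set of finite sums

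$$
P(w)=\sum_j\varepsilon_j\big[H(y^j+C^jw;\mu)-H(y^j;\mu)\big]. \tag{5}
$$

Here the $\varepsilon_j$ are allowed signs, $y^j\in\mathbb S^m$, and $C^j=\sum_{l=0}^\rho c^j_l\partial^l$ with $c^j_l\in\mathbb S^m$.

An element of $\mathcal E_\mu$ is a polynomial in $w,\dots,w^{(n+\rho)}$ of degree at most $d$, with coefficients in $\mathbb S^p$ and no constant term. The set $\mathcal E_\mu$ is closed under addition and under $w\mapsto\lambda w$ for $\lambda\in\mathbb K$.

**Theorem 1.** *Suppose that, for every $\mu$ in a nonempty open set $\Omega$:*

1. *$\mathcal E_\mu=-\mathcal E_\mu$;*
2. *$\sum_j dH_{y^j}C^j=I_p$ for finitely many $y^j\in\mathbb S^m$ and $m\times p$ operators $C^j$ of order at most $\rho$ with coefficients in $\mathbb S$.*

*Then there is a finite set $A$ of subsystems with allowed signs for which $F_A=\sum_{j\in A}\varepsilon_jH(y^j;\mu)$ extends to an equivalence*

$$
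\big((y^j)_{j\in A},\mu\big)\longmapsto(F_A,z,\mu)
$$

*from a nonempty open set $\mathcal U$ onto $\mathbb S^p\times\mathcal Z$. Here $z\in\mathbb S^{m|A|-p}$, and $\mathcal Z$ is an open set of pairs $(z,\mu)$. Both directions use only rational operations, differentiation and radicals.*

*Proof.* We first make the sum linear in $w$ at one base point. We then correct the substitution, one monomial at a time, so that the sum stays linear on an open set.

*Step 1: linear increments.* We claim that $e_aw\in\mathcal E_\mu$ for all $\mu\in\Omega$ and $a=1,\dots,p$. Choose an allowed sign $\varepsilon$. In (5), use this sign and the $a$-th columns of the operators $\varepsilon C^j$ from hypothesis 2. This gives

$$
P=e_aw+P_2+\dots+P_d\in\mathcal E_\mu,
$$

with $P_e$ homogeneous of degree $e$. The matrix $(l^e)_{l,e=1}^d$ is invertible. Hence there are integers $n_1,\dots,n_d$ with $\kappa:=\sum_l n_ll\ne0$ and $\sum_ln_ll^e=0$ for $2\le e\le d$. By hypothesis 1,

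$$
e_aw=\sum_ln_lP(lw/\kappa)\in\mathcal E_\mu .
$$

*Step 2: choice of the base parameter.* List the monomials in $w,\dots,w^{(n+\rho)}$ of degrees $1$ to $d$ as $\mathfrak m_1=w,\mathfrak m_2,\dots,\mathfrak m_K$. Order them by degree, then by weight, breaking ties arbitrarily. For $s,c\in\mathbb S$, the Leibniz rule gives

$$
\mathfrak m_k(s+cw)-\mathfrak m_k(s)=c^{\deg\mathfrak m_k}\,\mathfrak m_k(w)+\big(\text{an }\mathbb S\text{-combination of }\mathfrak m_1,\dots,\mathfrak m_{k-1}\big). \tag{6}
$$

Indeed, a term containing $s$ has lower degree in $w$, and a remaining term containing a derivative of $c$ has lower weight.

Let $\mathcal E_{\mu,k}$ consist of the elements of $\mathcal E_\mu$ that involve only $\mathfrak m_1,\dots,\mathfrak m_k$. Let $V_k(\mu)\subseteq\mathbb K^p$ be the span of the values at $t=0$ of their $\mathfrak m_k$-coefficients. The vector

$$
\big(\dim V_K(\mu),\ \dim V_{K-1}(\mu),\ \dots,\ \dim V_1(\mu)\big)
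$$

takes finitely many values. Choose $\mu^*\in\Omega$ at which it is lexicographically largest.

*Step 3: teams.* A *team of level $k$* consists of finitely many subsystems with allowed signs, an open neighborhood $\mathcal Z$ of a base point $(z^*,\mu^*)$, and an equivalence $(w,z,\mu)\mapsto((y^j)_j,\mu)$ from $\mathbb S\times\mathcal Z$ onto an open set. We require two properties.

- The equivalence has the form $y^j=Y^j+C^jw$, where $C^j$ has order at most $\rho$, and $Y^j$ and the coefficients of $C^j$ are differential maps of $(z,\mu)$.
- For *every* $(z,\mu)\in\mathcal Z$, the increment
$$P_{z,\mu}(w)=\sum_j\varepsilon_j\big[H(Y^j+C^jw;\mu)-H(Y^j;\mu)\big]$$
lies in $\mathcal E_{\mu,k}$.

We say that the team *realizes* $P_{z^*,\mu^*}$. We prove the following statement by descending induction on $k$.

> $(\mathrm I_k)$ Every element of $\mathcal E_{\mu^*,k}$ is realized by a team of level $k$, and $\dim V_l$ is constant near $\mu^*$ for each $l>k$.

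For $k=K$, let $P\in\mathcal E_{\mu^*}$. Take one subsystem with an allowed sign $\varepsilon_0$, and write its output as $y^0=(w,z')$, with base value $z'=0$. It contributes the increment $P_0=\varepsilon_0[H(e_1w;\mu^*)-H(0;\mu^*)]$. By hypothesis 1, $P-P_0$ has the form (5), with some data $\varepsilon_j,y^{j*},c^{j*}_l$.

For each pair $(j,l)$, add a subsystem with any allowed sign, call its output $c^j_l$, and give it the base value $c^{j*}_l$. For each $j$, add a subsystem of sign $\varepsilon_j$ and write its output as

$$
y^j=s^j+\sum_{l=0}^\rho c^j_l\,w^{(l)},
$$

with base value $s^j=y^{j*}$. Let $z$ collect $z'$, the $s^j$ and the $c^j_l$. This change of variables is polynomial and has a polynomial inverse. The outputs $c^j_l$ do not depend on $w$, so they contribute nothing to the increment. The resulting team realizes $P$, which proves $(\mathrm I_K)$.

*Step 4: removing one monomial.* Assume $(\mathrm I_k)$ with $k\ge2$, and let $\nu=\dim V_k(\mu^*)$. Choose $Q_1,\dots,Q_\nu\in\mathcal E_{\mu^*,k}$ whose $\mathfrak m_k$-coefficients at $t=0$ form a basis of $V_k(\mu^*)$. Realize them by disjoint teams of level $k$, with variables $(w^i,z^i)$ and increments $P^i$. Let $a_i(z^i,\mu)$ be the $\mathfrak m_k$-coefficient of $P^i$. It is a differential map.

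Near the base point, the values at $t=0$ of $a_1,\dots,a_\nu$ are independent and lie in $V_k(\mu)$. Thus $\dim V_k(\mu)\ge\nu$ near $\mu^*$. The dimensions with larger index are constant there, so lexicographic maximality forces $\dim V_k(\mu)=\nu$. This proves the second part of $(\mathrm I_{k-1})$. It also shows that these $\nu$ values form a basis of $V_k(\mu)$.

Now let $P\in\mathcal E_{\mu^*,k-1}$. By hypothesis 1,

$$
Q_0=P-Q_1-\dots-Q_\nu\in\mathcal E_{\mu^*,k}.
$$

Realize $Q_0$ by one more disjoint team of level $k$, with variables $(w^0,z^0)$, increment $P^0$ and $\mathfrak m_k$-coefficient $a_0$. The value of $a_0$ at $t=0$ always lies in $V_k(\mu)$. Cramer's rule therefore gives differential maps $\gamma_i(z^0,\dots,z^\nu,\mu)$, defined near the base point, such that

$$
a_0+\sum_{i=1}^\nu\gamma_ia_i=0. \tag{7}
$$

This holds at $t=0$ on an open set of arguments, and hence as an identity of series. At the base point we also have $a_0+\sum_i a_i=0$, because $P$ does not involve $\mathfrak m_k$. By independence, each $\gamma_i$ equals the constant series $1$ there.

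After shrinking the neighborhood, we may thus define $c_i=\gamma_i^{1/\deg\mathfrak m_k}$, using the root near $1$. It is real when $\mathbb K=\mathbb R$. Merge the teams by setting

$$
w^0=w,\qquad w^i=s^i+c_iw\quad(i=1,\dots,\nu),
$$

with $z=(z^0,\dots,z^\nu,s^1,\dots,s^\nu)$ and base values $s^i=0$. The $c_i$ depend on neither $w$ nor the $s^i$, so this substitution is invertible for all $w$ and $s^i$. Composing an operator with multiplication by $c_i$ does not raise its order. The increment of the merged team is

$$
P^0(w)+\sum_{i=1}^\nu\big[P^i(s^i+c_iw)-P^i(s^i)\big].
$$

By (6) and (7), it involves only $\mathfrak m_1,\dots,\mathfrak m_{k-1}$ throughout the neighborhood. At the base point it equals $Q_0+\dots+Q_\nu=P$. This proves $(\mathrm I_{k-1})$, including when $\nu=0$.

*Step 5: conclusion.* By Step 1 and $(\mathrm I_1)$, there are $p$ disjoint teams of level one that realize $e_1w,\dots,e_pw$. Let $A$ be their union, and let $\mathbf w\in\mathbb S^p$ collect their distinguished variables. Then

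$$
F_A=F_0(z,\mu)+B(z,\mu)\,\mathbf w,
$$

where $B$ is a matrix of differential maps equal to $I_p$ at the base point. On a neighborhood where $B$ is invertible, we may replace $\mathbf w$ by $F_A$, which then ranges over all of $\mathbb S^p$. Every step used only the stated operations. ∎

## 4 Flatness of Large Swarms

We return to the map $H$ of Section 2 and give a finite test for hypothesis 2. Let $\mathbb F$ be the field of real rational functions of $\mu$ and its derivatives. Expand the formal adjoint of $dH_y$ as

$$
dH_y^*=\sum_{l=0}^n(-\partial)^l\circ\big(D_{y^{(l)}}H\big)^\top=\sum_{b=1}^J\pi_b(y)R_b. \tag{8}
$$

Here the $\pi_b$ are distinct monomials in $y$ and its derivatives, and $R_b\in\mathbb F[\partial]^{m\times p}$.

**Assumption 2 (Nondegeneracy).** The rows of $R_1,\dots,R_J$ generate $\mathbb F[\partial]^{1\times p}$ as a left module.

The quantity $dH_y^*\xi$ is the Euler–Lagrange expression of $\xi(t)^\top H$. Assumption 2 thus excludes, by differentiation and elimination, any nonzero multiplier $\xi$ that makes $\xi^\top H$ a total derivative. It can be checked by row reduction and does not involve $N$.

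**Lemma 2.** *(i) Assumption 2 holds if no nonzero linear combination of the components of $h$ is affine in $x_r$.*

*(ii) Assumption 2 implies hypothesis 2 of Theorem 1 for some $\rho$ and $\Omega$.*

*Proof.* (i) Since $n\ge1$, the terms of $dH^*_y\xi$ that contain $y^{(2n)}$ are exactly

$$
(-1)^nD^2_{x_r}(\xi^\top h)(X)\,y^{(2n)}.
$$

The corresponding rows in (8) have order zero. If their rank were less than $p$, some nonzero $\xi\in\mathbb F^p$ would satisfy $D^2_{x_r}(\xi^\top h)(X)=0$. The map $(y,\dots,y^{(n)})\mapsto(X_1,\dots,X_r)$ is a polynomial automorphism over $\mathbb F$, so $D^2_{x_r}(\xi^\top h)$ would vanish identically. This is a linear system for $\xi$ with real coefficients. It would therefore have a nonzero real solution, contrary to the hypothesis.

(ii) Take independent differential indeterminates $y^1,\dots,y^J$. The matrix $(\pi_b(y^j))$ is invertible over the field of rational functions in these, $\mu$, and their derivatives. Hence each $R_b$ is a combination of the $dH^*_{y^j}$ over that field. Assumption 2 then gives operators $B^j$ with $\sum_jB^jdH^*_{y^j}=I_p$. Taking adjoints yields $\sum_jdH_{y^j}(B^j)^*=I_p$.

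Let $\rho$ be the largest order of the $B^j$. Fix series $y^j$ and $\mu$ at which no denominator vanishes at $t=0$, and let $\Omega$ be a small neighborhood of this $\mu$. ∎

For a scalar field ($p=1$), part (i) asks only that $h$ be nonlinear in the highest substate. We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There is an integer $N_0$ such that the swarm (2) is somewhere flat in each of the following cases.*

- *(a) $\mathbb K=\mathbb R$, and each sign is carried by at least $N_0$ subsystems.*
- *(b) $\mathbb K=\mathbb R$, $N\ge N_0$, and the maps $f_k$, $\alpha_k$, $h$ are odd.*
- *(c) $\mathbb K=\mathbb R$, $N\ge N_0$, the maps $f_k$, $\alpha_k$ are affine, and $h$ has odd degree $d\ge3$. In addition, the parts $q_1(x_r),\dots,q_p(x_r)$ of $h_1,\dots,h_p$ of degree $d$ in $x_r$ are linearly independent.*
- *(d) $\mathbb K=\mathbb C$ and $N\ge N_0$.*

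*In each case there is a flat output of the form*

$$
\big(\mu,\ z,\ (x^i_1)_{i\notin A}\big). \tag{9}
$$

*Here $|A|$ is bounded independently of $N$, and $z$ is a differential map of $\mu$ and $(x^j_1)_{j\in A}$.*

*Proof.* In case (a), allow both signs. In the other cases, allow one sign that is carried by at least half of the subsystems. Lemma 2 supplies $\rho$, $\Omega$ and hypothesis 2 of Theorem 1. To verify hypothesis 1, let $P\in\mathcal E_\mu$.

In case (a), reversing every sign in (5) gives $-P$.

In case (b), the recursion (3) shows that $H$ is odd in $y$. Replacing each $(y^j,C^j)$ by $(-y^j,-C^j)$ gives $-P$.

In case (c), each $X_k$ is affine in $y$ and its derivatives. Thus $H$ has degree $d$ and equals $q(y^{(n)})$ plus terms of weight below $nd$. Lemma 9 in Appendix A shows that $\mathcal E_\mu$ then contains every polynomial in $w,\dots,w^{(n+\rho)}$ of degree below $d$ without constant term. Since $d$ is odd, $-P(w)-P(-w)$ is such a polynomial. Adding $P(-w)$ to it gives $-P$.

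In case (d), the sum of $P(\omega w)$ over all $(d+1)$-th roots of unity $\omega$ is zero. Hence $-P=\sum_{\omega\ne1}P(\omega w)$.

Theorem 1 now gives a set $A$ and an open set $\mathcal U$ that do not depend on $N$. For $N_0$ large, the swarm contains subsystems with the signs that $A$ requires. Consider the motions with $((y^j)_{j\in A},\mu)\in\mathcal U$. On them, equation (4) reads

$$
F_A=\mu-F_{A^c},\qquad F_{A^c}:=\sum_{j\notin A}\varepsilon_jH(y^j;\mu). \tag{10}
$$

The coordinate $F_A$ ranges over all of $\mathbb S^p$. So (10) determines it and imposes no other constraint. These motions are therefore equivalent, through (9), to the nonempty open set $\mathcal Z\times\mathbb S^{m(N-|A|)}$. ∎

**Remark 2.** The original definition of flatness [1] is differential-algebraic and allows algebraic field extensions. Our maps are algebraic. Case (d) therefore shows that, under Assumptions 1 and 2 alone, every sufficiently large swarm is flat in that sense.

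## 5 Structure of the Flatness Diffeomorphism

The authors of [3] assess scalability by the information that each subsystem needs to evaluate its part of the flatness diffeomorphism. Our coupling graph is complete, yet the amount of information needed stays bounded.

**Corollary 4.** *In the setting of Theorem 3, the state and input of a subsystem $i\notin A$ are polynomial differential maps of $(y^i,\mu)$. Those of the subsystems in $A$ are differential maps of $(z,\mu,F_{A^c})$. For a fixed choice of allowed signs, none of these maps depends on $N$. The outputs $y^i$, $i\notin A$, are unrestricted.*

*Proof.* For $i\notin A$, apply (3). For the subsystems in $A$, compute $F_A$ from (10), invert the equivalence of Theorem 1, and apply (3). ∎

Thus a planned motion can be generated with one broadcast signal $\mu$ and one sum $F_{A^c}$, together with a bounded number of their derivatives.

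Without Assumption 2, some moments of the swarm may obey equations of their own. The next result shows that, with both signs or over $\mathbb C$, these equations are all that remains of a large swarm on a suitable open set.

**Theorem 5.** *Let Assumption 1 hold. There are an integer $N_0$ and a matrix $L(\mu)$ of differential operators, with coefficients polynomial in $\mu$ and its derivatives, that do not depend on $N$ and have the following property. Suppose that each sign is carried by at least $N_0$ subsystems, or that $\mathbb K=\mathbb C$ and $N\ge N_0$. Then a nonempty open set of motions is equivalent to $\mathcal M\times\mathcal O$. Here $\mathcal O$ is an open set of free signals, and $\mathcal M$ is the set of all solutions $(\mu,M)$ of*

$$
\mu=\delta\,H(0;\mu)+L(\mu)M,\qquad\delta=\textstyle\sum_j\varepsilon_j. \tag{11}
$$

*Proof.* Let $\mathcal P$ be the space of real differential polynomials in $y$ without constant term. Choose a complement of $\partial\mathcal P$ in $\mathcal P$ with a basis homogeneous in degree and weight. By induction on weight, every element of $\mathcal P$ is an $\mathbb R[\partial]$-combination of basis elements. Hence

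$$
H(y;\mu)=H(0;\mu)+L(\mu)G(y)
$$

for a finite vector $G$ of distinct basis elements.

We claim that $G$ satisfies Assumption 2, with no parameter and $\mathbb F=\mathbb R$. Otherwise, the quotient by the rows in (8) is a nonzero finitely generated $\mathbb R[\partial]$-module. It has a simple quotient, which embeds in $\mathbb C$. So there are $\lambda\in\mathbb C$ and a complex vector $\xi\ne0$ such that all the rows annihilate $e^{\lambda t}\xi$. For $Q=\xi^\top G\neq 0$, this says

$$
\sum_l(-\partial-\lambda)^lD_{y^{(l)}}Q=0.
$$

Let $Q'$ be a nonzero component of $Q$ of maximal weight and of some degree $e\ge1$. Taking the matching component of this identity gives $\sum_l(-\partial)^lD_{y^{(l)}}Q'=0$. By Euler's identity and integration by parts,

$$
eQ'=\sum_l\big(D_{y^{(l)}}Q'\big)\,y^{(l)}\in\partial\mathcal P\otimes\mathbb C.
$$

But $Q'$ is a nonzero combination of basis elements of the complement. This contradiction proves the claim.

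The proof of Lemma 2(ii) applies to $G$, and hypothesis 1 holds as in cases (a) and (d) above. Theorem 1 therefore makes $\sum_{j\in A}\varepsilon_jG(y^j)$ an unrestricted coordinate. We may replace it by $M=\sum_{j=1}^N\varepsilon_jG(y^j)$. Equation (4) becomes (11), in which $z$ and $(y^i)_{i\notin A}$ do not appear. Finally, $\mathcal M$ is nonempty because every motion gives a solution of (11). ∎

## 6 Thresholds and Obstructions

In this section $\mathbb K=\mathbb R$. The negative results apply to all smooth flat outputs, of any order.

### 6.1 A Parity Law

We use the ruled-manifold condition [9, 10] in the following form, which does not require polynomial dynamics. Let $\chi=(x_1,\dots,x_{r-1})$ collect the lower substates of all subsystems. Then $\dot\chi$ is a function of $(\chi,x_r)$.

**Lemma 6 (Sluis, Rouchon).** *Suppose that the swarm is flat on a nonempty open set of motions. Then the states of these motions include a nonempty open set with the following property. Through each of its points passes a curve $(\chi,x_r(\lambda))$, with $\chi$ fixed, along which $\dot\chi$ is a nonconstant affine function of $\lambda$.*

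*Proof.* Express $\chi$ through the flat output $\eta$. Let $l$ be the largest order for which some partial derivative $D_{\eta_a^{(l)}}\chi$ is not identically zero, and restrict to a box on which it is nonzero. Varying $\eta_a^{(l+1)}$ fixes $\chi$ and changes $\dot\chi$ affinely, with nonzero slope. The box corresponds to an open set of motions, whose states form an open set. ∎

**Corollary 7.** *Let $m=p=1$ and $r\ge3$, and let all signs be $+1$. Suppose that the $f_k$ and $\alpha_k$ are affine, with $\alpha_k\not\equiv0$ for some $k\le r-2$. Let $h$ be a polynomial of degree $d\ge2$ that contains the monomial $x_r^d$. If $d$ is odd, the swarm is somewhere flat for all large $N$. If $d$ is even, it is nowhere flat for every $N$.*

*Proof.* The odd case follows from Lemma 2(i) and Theorem 3(c).

Let $d$ be even, and suppose the swarm is flat on an open set. Take a curve from Lemma 6 at a state where $\alpha_k(x^1_{\le k})\ne0$. The equation for $\dot x^1_k$ shows that $\mu$ is affine in $\lambda$. The equations for $\dot x^i_{r-1}$ then give $x^i_r=a_i+\lambda b_i$, and $b\ne0$ because $\dot\chi$ is nonconstant. The coefficient of $\lambda^d$ in $\mu$ is a nonzero multiple of $\sum_ib_i^d>0$, a contradiction. ∎

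### 6.2 An Exact Threshold

The proof of Theorem 3 gives no useful estimate of $N_0$. For (1), a direct construction gives the exact value.

**Theorem 8.** *Let $d\ge2$. The swarm (1) is somewhere flat if $d$ is odd and $N\ge d$. Otherwise it is nowhere flat.*

*Proof.* Corollary 7 settles even $d$.

*Necessity of $N\ge d$.* By Lemma 6, flatness provides, for every $a$ in some open subset of $\mathbb R^N$, a vector $b\ne0$ such that $\sum_j(a_j+\lambda b_j)^d$ is affine in $\lambda$. Put $\theta_j=a_j/b_j$ when $b_j\neq0$. Then

$$
\sum_{j:\,b_j\ne0}b_j^d\,\theta_j^l=0,\qquad l=0,\dots,d-2.
$$

If $N<d$, the $\theta_j$ take at most $d-1$ values. By the Vandermonde determinant, $\sum_{j\in I}b_j^d=0$ for each class $I$ of indices with equal $\theta_j$. Hence $\sum_{j\in I}a_j^d=0$ for some nonempty $I$. This confines $a$ to finitely many hypersurfaces, a contradiction.

*A family of lines.* Now let $d$ be odd and $N\ge d$. On the chamber $\theta_1>\dots>\theta_N>0$, define

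$$
b_j=\left(\frac{\theta_j^{N-d}}{\prod_{l\ne j}(\theta_j-\theta_l)}\right)^{1/d},\qquad a_j=\theta_jb_j,
$$

using real roots. By Lagrange interpolation, $\sum_j\theta_j^k/\prod_{l\ne j}(\theta_j-\theta_l)$ equals $0$ for $0\le k\le N-2$, equals $1$ for $k=N-1$, and equals $\sum_j\theta_j$ for $k=N$. Therefore

$$
\sum_j(a_j+\lambda b_j)^d=\sum_j\theta_j+d\lambda. \tag{12}
$$

For $N=d$, this is the classical expression of a binary form $X^{d-1}Y$ as a sum of $d$ powers.

We need two properties of this family. First, $\theta\mapsto a$ is a diffeomorphism on some ball. Indeed, consider the Jacobian of $(\log|a_j|^d)_j$ with respect to $(\log\theta_l)_l$. Its off-diagonal entries are $\theta_l/(\theta_j-\theta_l)$, and its diagonal entries are $N-\sum_{l\ne j}\theta_j/(\theta_j-\theta_l)$. As all ratios $\theta_{j+1}/\theta_j$ tend to zero, it tends to a triangular matrix with diagonal $1,\dots,N$.

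Second, the functions $b_j$ are linearly independent on that ball. A relation $\sum_j\beta_jb_j=0$ would extend to the chamber by analyticity. As $\theta_j\to\theta_{j+1}$, only $b_j$ and $b_{j+1}$ are unbounded, and their ratio tends to $-1$. So all the $\beta_j$ are equal. As $\theta_1\to\infty$, each $\theta_1^{1/d}b_j$ with $j\ge2$ is a convergent power series in $1/\theta_1$, whereas $\theta_1^{1/d}b_1\sim\theta_1^{(2-d)/d}$. This exponent is not an integer, so $\beta_1=0$.

*Choice of coordinates.* By the second property, the $2N$ functions $b_j(\theta)$ and $d-tb_j(\theta)$ of $(t,\theta)$ are linearly independent. Choose $2N$ points with distinct times at which their evaluation matrix is nonsingular. Take a polynomial curve $\theta(t)$ that stays in the ball on an interval containing these times and passes sufficiently close to these points. Along it, the $2N$ functions are independent and analytic, so their Wronskian is nonzero at some time. A shift of time does not change their span, so we may take this time to be $0$.

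After a small perturbation of the curve, $\dot a(0)$ and $b(0)$ are linearly independent. We can then choose a local analytic hypersurface in $\theta$-space that contains the curve and whose image under $a$ is transverse to $b$. Let $s\in\mathbb R^{N-1}$ be coordinates on it. Near $\lambda=0$, the formula $x_3=a(s)+\lambda b(s)$ defines local coordinates $(s,\lambda)$ for $x_3$.

*The flat output.* By (12), the vector $\chi=(x_1,x_2)$ satisfies

$$
\dot\chi=\mathsf A\chi+\mathsf B(s)\lambda+\mathsf c(s),\qquad
\mathsf A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad
\mathsf B=\begin{bmatrix}d\,\mathbf 1\\ b(s)\end{bmatrix},
$$

for an analytic function $\mathsf c$. Given $s(t)$, this is a time-varying linear system with the single input $\lambda$, and we follow Silverman's construction [18].

Set $\mathsf B_0=\mathsf B$ and $\mathsf B_{i+1}=\mathsf A\mathsf B_i-\dot{\mathsf B}_i$. Then

$$
e^{-t\mathsf A}\mathsf B_i=(-\partial)^i\begin{bmatrix}d\,\mathbf 1-tb\\ b\end{bmatrix}.
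$$

So $\det[\mathsf B_0,\dots,\mathsf B_{2N-1}]$ equals the Wronskian above up to sign, and it is nonzero on an open set of jets of $s$.

Let $\mathsf k_0$ be the last row of $[\mathsf B_0,\dots,\mathsf B_{2N-1}]^{-1}$, and set $\mathsf k_{l+1}=\mathsf k_l\mathsf A+\dot{\mathsf k}_l$. The identity $\partial(\mathsf k_l\mathsf B_i)=\mathsf k_{l+1}\mathsf B_i-\mathsf k_l\mathsf B_{i+1}$ shows that $\mathsf k_l\mathsf B_i$ is $0$ for $l+i<2N-1$ and is $1$ for $l+i=2N-1$. In particular, $\mathsf k_0,\dots,\mathsf k_{2N-1}$ are independent.

Put $\eta=\mathsf k_0\chi$. Up to differential maps of $s$,

$$
\eta^{(l)}=\mathsf k_l\chi\quad(l<2N),\qquad\eta^{(2N)}=\mathsf k_{2N}\chi+\lambda.
$$

These relations can be solved for $\chi$ and $\lambda$, and hence for $x_3$ and $u$. Thus $(s,\eta)$ is a flat output. ∎

### 6.3 Further Examples

In the following examples, $m=1$, $r=3$, $f=0$ and $g_2=g_3=0$. The curves of Lemma 6 then have the form $x_3=a+\lambda b$ with $b\ne0$.

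**Flatness can be lost and regained.** Take $g_1=(x^j_1-x^i_1)(x^j_3)^d$ with $d\ge3$. A single subsystem is a triple integrator and is flat. For $2\le N<d$, subtracting the equations for $\dot x^1_1$ and $\dot x^2_1$ shows that $\sum_j\varepsilon_j(a_j+\lambda b_j)^d$ must be affine wherever $x^1_1\ne x^2_1$. The Vandermonde argument above, with signs inserted, shows that the swarm is nowhere flat. With enough subsystems of each sign, it is somewhere flat again by Lemma 2(i) and Theorem 3(a), applied to $h=(x_1x_3^d,x_3^d)$.

**The flat region need not be dense.** For (1) with $d=3$, a line requires $\sum_ja_jb_j^2=0$. Hence the swarm is not flat near any motion at which all $x^j_3$ are positive, however large $N$ is.

**Analytic laws are not enough.** Take $g_1=\exp(x^j_3)$. The sum $\sum_j\varepsilon_je^{a_j+\lambda b_j}$ is affine only if $\sum_{j\in I}\varepsilon_je^{a_j}=0$ for some nonempty $I$. The swarm is nowhere flat for all sizes and signs.

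**Triangularity in the receiver's state cannot be dropped.** Take $g_1=(x^i_3)^2x^j_1$. Wherever $\sum_j\varepsilon_jx^j_1\ne0$, the $i$-th equation forces $b_i=0$. Again the swarm is nowhere flat for all sizes and signs.

**Assumption 2 cannot be dropped.** Take $g_1=-x^j_2$ and $\sum_j\varepsilon_j=1$. Then $\sum_i\varepsilon_ix^i_1$ is conserved. This gives nowhere flat swarms with arbitrarily many subsystems of each sign.

## 7 Conclusion

We showed that a coupling which destroys flatness in a small swarm need not destroy it in a large one. For nondegenerate polynomial all-to-all laws that are triangular in the receiver's state, and under the sign or oddness conditions of Theorem 3, large real swarms are flat on an open set. A group of bounded size turns the field into part of a flat output, and every other subsystem keeps its own. For the power law (1), the required size is exactly the degree when the degree is odd.

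Our construction does not provide flatness at a prescribed equilibrium or a useful general bound on $N_0$. It also remains open to characterize all real polynomial laws for which large swarms of identical subsystems are somewhere flat.

## References

1. M. Fliess, J. Lévine, P. Martin, P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control* 61, 1995.
2. M. Fliess, J. Lévine, P. Martin, P. Rouchon. A Lie–Bäcklund approach to equivalence and flatness of nonlinear systems. *IEEE Trans. Automat. Control* 44, 1999.
3. F. Yang, J. Welde, N. Matni. Scalable distributed nonlinear control under flatness-preserving coupling. arXiv:2512.02138, 2025.
4. F. Yang, J. Welde, N. Matni. Learning flatness-preserving residuals for pure-feedback systems. arXiv:2504.04324, 2025.
5. T. Menara, G. Baggio, D. S. Bassett, F. Pasqualetti. Conditions for feedback linearization of network systems. *IEEE Control Syst. Lett.* 4, 2020.
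6. F. Nicolau, H. Mounier. Flatness of networks of synaptically coupled excitatory-inhibitory neural modules. *ESAIM: COCV* 29, article 89, 2023.
7. D. Zelazo, T. Faulwasser. Differential flatness of nonlinear consensus networks: a graph-theoretic perspective. arXiv:2611.12562, 2026.
8. D. Hilbert. Über den Begriff der Klasse von Differentialgleichungen. *Math. Ann.* 73, 1912.
9. W. M. Sluis. A necessary condition for dynamic feedback linearization. *Systems Control Lett.* 21, 1993.
10. P. Rouchon. Necessary condition and genericity of dynamic feedback linearization. *J. Math. Systems Estim. Control* 5, 1995.
11. B. Charlet, J. Lévine, R. Marino. On dynamic feedback linearization. *Systems Control Lett.* 13, 1989.
12. P. Martin, P. Rouchon. Any (controllable) driftless system with $m$ inputs and $m+2$ states is flat. *Proc. IEEE CDC*, 1995.
13. M. Gromov. *Partial Differential Relations*. Springer, 1986.
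14. R. Brauer. A note on systems of homogeneous algebraic equations. *Bull. Amer. Math. Soc.* 51, 1945.
15. B. J. Birch. Homogeneous forms of odd degree in a large number of variables. *Mathematika* 4, 1957.
16. U. Morin. Sull'unirazionalità dell'ipersuperficie algebrica di qualunque ordine e dimensione sufficientemente alta. *Atti II Congresso Un. Mat. Ital.*, 1942.
17. E. M. Wright. An easier Waring's problem. *J. London Math. Soc.* 9, 1934.
18. L. M. Silverman. Transformation of time-variable systems to canonical (phase-variable) form. *IEEE Trans. Automat. Control* 11, 1966.

## Appendix A. Cancellation in Odd Degree

This appendix completes case (c) of Theorem 3. We fix $\mu$, drop it from the notation, and regard $H$ as a polynomial in $y,\dots,y^{(n)}$ with coefficients in $\mathbb S^p$.

**Lemma 9.** *Let $\mathbb K=\mathbb R$ and $n\ge1$, and let $H$ have odd degree $d\ge3$. Suppose that $H$ equals $q(y^{(n)})$ plus terms of weight below $nd$, where the components of $q$ are linearly independent real forms of degree $d$. Then $\mathcal E$ contains the space $\mathcal T$ of all polynomials in $w,\dots,w^{(n+\rho)}$ with coefficients in $\mathbb S^p$, degree below $d$, and no constant term.*

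*Proof.* Since $\mathcal T=-\mathcal T$, it suffices to treat the sign $+1$.

*Rescaling time.* For $\kappa>0$, let $\sigma$ be the ring automorphism given by $t\mapsto t/\kappa$ and $w^{(l)}\mapsto\kappa^lw^{(l)}$. It satisfies $\sigma\partial=\kappa\partial\sigma$, preserves $\mathcal T$, and permutes the expressions $y+Cw$ that occur in (5). Thus $\kappa^{-nd}\sigma$ maps the increments of $H$ onto those of

$$
H^\kappa=\kappa^{-nd}H\big(t/\kappa;\,y,\kappa\dot y,\dots,\kappa^ny^{(n)}\big).
$$

By the weight hypothesis, $H^\kappa|_{t=0}\to q(y^{(n)})$ as $\kappa\to\infty$. We may therefore assume that $H|_{t=0}$ is as close to $q(y^{(n)})$ as we wish.

*Matching the value at $t=0$.* Let $\mathcal T_0\subset\mathcal T$ be the finite-dimensional space of polynomials with constant coefficients. Every real linear form $\ell$ in $w,\dots,w^{(n+\rho)}$ equals $\partial^n(cw)|_{t=0}$ for some scalar operator $c$ of order at most $\rho$. To see this, take combinations of the operators $t^l$, $0\le l\le n$, and $\partial^l$, $1\le l\le\rho$.

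The polynomials

$$
\big((\tau+\ell)^{d-1}-\tau^{d-1}\big)\,q(b),\qquad\tau\in\mathbb R,\ b\in\mathbb R^m, \tag{13}
$$

span $\mathcal T_0$. Indeed, varying $\tau$ separates the powers $\ell,\dots,\ell^{d-1}$, powers of linear forms span the forms of each degree, and the vectors $q(b)$ span $\mathbb R^p$.

Choose finitely many triples $(\tau_i,\ell_i,b_i)$ for which (13) spans $\mathcal T_0$, with corresponding operators $c_i$. These choices depend only on $q$, $n$ and $\rho$. To each triple assign two indices $j$, with

$$
(C^j,v_j^*)=\pm(b_ic_i,\ \tau_ib_i).
$$

For these operators and any $y^j$, the increment (5) lies in $\mathcal T$, because its terms of degree $d$ cancel in pairs.

Take $y^j=v_jt^n/n!+O(t^{n+1})$, and let $\Theta_H(v)\in\mathcal T_0$ be the value of the increment at $t=0$. This is a polynomial map of $v=(v_j)_j$ that depends linearly on $H|_{t=0}$. For $H=q(y^{(n)})$, oddness gives $\Theta_H(v^*)=0$. Moreover, the image of $D\Theta_H(v^*)$ contains the chosen polynomials (13), so this derivative is surjective. By the implicit function theorem, the following holds whenever $H|_{t=0}$ is close enough to $q(y^{(n)})$: every sufficiently small element of $\mathcal T_0$ equals $\Theta_H(v)$ for some $v$ at which $D\Theta_H(v)$ is surjective.

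*Matching the whole series.* Let $T\in\mathcal T$. For a large integer $R$, choose such a $v$ with $\Theta_H(v)=T|_{t=0}/R$. For $l\ge1$, let $v_{[l]}$ collect the coefficients of $t^l$ in the series $(y^j)^{(n)}$. The coefficient of $t^l$ in the increment equals $D\Theta_H(v)\,v_{[l]}$ plus terms determined by $v,v_{[1]},\dots,v_{[l-1]}$. By surjectivity, we can choose the $v_{[l]}$ successively so that the increment equals $T/R$. Adding $R$ copies gives $T\in\mathcal E$. ∎
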